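\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Finding Schulze Winners Using Cycle Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Schulze voting method chooses its winners by comparing maxmin-weight paths in a graph of head-to-head margins. Given the $m\times m$ matrix of these margins for $m$ candidates, an algorithm of Arora, Eppstein and Huynh finds a winner in randomized expected time $O(m^2\log m)$. We give a simpler proof of a stronger bound: from the same matrix, all winners can be found deterministically in time $O(m^2)$. The algorithm repeats a single operation, the contraction of a cycle of heaviest incoming edges, adapted from the Chu--Liu--Edmonds algorithm for optimum arborescences.
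\end{abstract}

\section{Introduction}

When voters rank the candidates in an election, their head-to-head majorities may form cycles, leaving no candidate undefeated. The Schulze method~\cite{Sch03,Sch11} resolves these cycles by counting indirect victories. It regards the margins between the $m$ candidates as edge weights in a complete directed graph, and measures a path by its lightest edge. A candidate wins if every path from a rival can be answered by a path back to that rival that is at least as strong. We consider the problem of finding the winners once the margins have been tabulated.

Following the definition directly, one can compute maxmin-weight paths between all pairs of candidates in time $O(m^3)$~\cite{Sch11}. Another approach, going back to Schulze's ``Schwartz set heuristic''~\cite{Sch03}, deletes edges from lightest to heaviest, retaining only the strongly connected components that no edge enters. Fujishige, Goto and Nakada~\cite{FGN26} give a recent treatment of this process. Sornat, Vassilevska Williams and Xu~\cite{SVX21} combined edge deletion with a data structure for decremental strong connectivity, and found all winners in expected time $O(m^2\log^4 m)$.

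Arora, Eppstein and Huynh~\cite{AEH26} dispensed with this data structure. Their main theorem is that one can find a winner, and test whether it is the only one, in expected time $O(m^2\log m)$. They also obtain this bound with high probability, and list $k$ tied winners in expected time $O(km^2\log m)$. Their proof, the simplest previous one that we know, has three ingredients: Schulze's theorem that comparing path strengths gives a partial order, a maxmin version of Dijkstra's algorithm for comparing a pivot with all other candidates, and a probabilistic analysis of the number of pivots chosen by quickselect. They ask how fast a deterministic algorithm can be, and leave open whether their bound can be improved.

We prove that all winners can be found from the matrix of margins in deterministic time $O(m^2)$, with ties allowed. This implies each of the time bounds above, and its proof needs none of the three ingredients, nor any other outside result. Let each candidate point to the tail of its heaviest incoming edge, and follow the pointers until they close a cycle. We show that this cycle can be replaced by a single candidate, in a way that lets us read off the old winners from the new ones. The replacement costs $O(m)$ time for each candidate that it removes, and we repeat it until only one is left.

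The idea of contracting cycles of heaviest incoming edges belongs to the optimum arborescence algorithm of Chu and Liu~\cite{CL65} and Edmonds~\cite{Edm67}, which Tarjan~\cite{Tar77} implemented in quadratic time for dense graphs. Our time analysis is the usual one for that algorithm. The difference is in the edges entering a contracted cycle: instead of adjusting their weights by subtraction, we cap them at the weight of the lightest cycle edge. Our contribution is \cref{lem:contract}, which shows that with this change the contractions compute Schulze winners.

\section{Preliminaries}

\subsection{The Schulze method}

The input is a complete directed graph $G$ on $m\ge1$ vertices, without loops, given by its matrix of edge weights $w(x,y)$. In the \emph{weighted majority graph} of an election, $w(x,y)$ is the number of voters preferring $x$ to $y$ minus the number preferring $y$ to $x$. We allow arbitrary real weights, which need not be distinct or antisymmetric. As usual, a weight can be read, copied, or compared with another in constant time.

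\begin{definition}
The \emph{beatpath strength} $B(x,y)$ is the maximum, over all paths from $x$ to $y$, of the minimum edge weight on the path, with $B(x,x)=+\infty$. A vertex $x$ is a \emph{winner} of $G$ if $B(x,y)\ge B(y,x)$ for every vertex $y$.
\end{definition}

In the terminology of~\cite{AEH26}, the winners are the maximal elements of the Schulze order.

\subsection{Threshold graphs}

It is convenient to restate this definition in terms of unweighted graphs. The restatement is not new; it underlies the edge deletion methods of~\cite{Sch03,SVX21,FGN26}.

\begin{definition}
For a real number $t$, let $G_t$ consist of all vertices of $G$ and the edges of weight at least $t$. A vertex of a directed graph is \emph{safe} if it can reach every vertex that can reach it. It is a \emph{source} if it has no incoming edge.
\end{definition}

Here every vertex reaches itself. Since $x$ reaches $y$ in $G_t$ exactly when $B(x,y)\ge t$,
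\begin{equation}
\label{eq:threshold}
x\text{ is a winner of }G\quad\Longleftrightarrow\quad x\text{ is safe in }G_t\text{ for every }t.
\end{equation}
A source is safe. Any other vertex reachable from that source is unsafe, having no path back to it.

\section{Algorithm and its complexity analysis}

\subsection{Contracting a cycle}

\begin{definition}
A simple directed cycle $C$ in $G$, possibly of length two, is \emph{greedy} if each of its edges $uv$ has maximum weight among the edges of $G$ entering $v$. We also write $C$ for its vertex set. Let $\lambda$ be the minimum edge weight on the cycle, and let $T$ be the set of heads of the cycle edges of weight $\lambda$. The \emph{contraction} $G/C$ replaces the vertices of $C$ by one new vertex $z$, with
\begin{equation}
\label{eq:contract}
w(z,y)=\max_{v\in C}w(v,y),\qquad
w(y,z)=\min\Bigl\{\lambda,\ \max_{v\in C}w(y,v)\Bigr\}
\end{equation}
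for each vertex $y\notin C$. Edges between vertices outside $C$ keep their weights.
\end{definition}

\begin{lemma}
\label{lem:contract}
If $C$ is a greedy cycle, then the winners of $G$ are obtained from the winners of $G/C$ by replacing $z$, if it is among them, with the vertices of $T$.
\end{lemma}

\begin{proof}
Write $G'=G/C$, and put $x'=z$ for $x\in C$ and $x'=x$ otherwise. We first show, for every $t$ and every $x$ that is in $T$ or outside $C$, that $x$ is safe in $G_t$ if and only if $x'$ is safe in $G'_t$.

Suppose that $t\le\lambda$. The cap at $\lambda$ in \eqref{eq:contract} does not affect which edges have weight at least $t$, so $G'_t$ is $G_t$ with the vertices of $C$ identified. These vertices all reach each other in $G_t$, along the cycle. Thus, for all $u$ and $v$, $u$ reaches $v$ in $G_t$ exactly when $u'$ reaches $v'$ in $G'_t$, and the claim follows.

Suppose that $t>\lambda$. The cap makes $z$ a source of $G'_t$. If the cycle edge entering a vertex of $C$ is missing from $G_t$, then that vertex is a source of $G_t$, because $C$ is greedy. At least one cycle edge is missing, so by walking backwards along the cycle until we meet one, we see that
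\begin{equation}
\label{eq:source}
\text{for $t>\lambda$, every vertex of $C$ is reachable in $G_t$ from a source in $C$.}
\end{equation}
There are three possibilities for $x$.
\begin{itemize}
\item If $x\in T$, then $x$ and $x'=z$ are both sources, so both are safe.
\item If $x\notin C$ is reachable from $C$ in $G_t$, then it is unsafe in $G_t$ by \eqref{eq:source}. A shortest path from $C$ to $x$ in $G_t$ becomes a path from the source $z$ to $x$ in $G'_t$, so $x$ is unsafe there too.
\item Otherwise, the set $A$ of vertices that reach $x$ in $G_t$ is disjoint from $C$, and no edge of $G_t$ enters it from outside. By \eqref{eq:contract}, no edge of $G'_t$ enters it either. The two graphs therefore have the same paths ending in $A$, so $x$ is safe in both or in neither.
\end{itemize}

By \eqref{eq:threshold}, a vertex $x$ in $T$ or outside $C$ therefore wins in $G$ exactly when $x'$ wins in $G'$. Finally, if $x\in C\setminus T$, let $t>\lambda$ be the weight of the cycle edge entering $x$. Then $x$ is not a source of $G_t$, but by \eqref{eq:source} it is reachable from one. Hence it is unsafe in $G_t$, and is not a winner.
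\end{proof}

\subsection{The main algorithm}

We contract greedy cycles until one vertex remains. Each vertex $v$ carries a pointer $p(v)$ to the tail of a heaviest incoming edge, and a list $L(v)$ of the original candidates who win if $v$ does. Ties among heaviest incoming edges may be broken arbitrarily, and no pointer is needed when there is only one vertex.

\begin{algorithm}[H]
\caption{All Schulze winners by cycle contraction}
\label{alg:main}
\begin{enumerate}
\item For each vertex $v$, set $L(v)=\{v\}$ and choose $p(v)\ne v$ to maximize $w(p(v),v)$.
\item While $G$ has more than one vertex:
\begin{enumerate}
\item Follow the pointers from any vertex until a vertex repeats. This traces, backwards, a greedy cycle $C$. Compute its $\lambda$ and $T$.
\item Replace $G$ by $G/C$, and give the new vertex the list $L(z)=\bigcup_{v\in T}L(v)$.
\item Redirect to $z$ each remaining pointer into $C$, and choose $p(z)\ne z$ to maximize $w(p(z),z)$.
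\end{enumerate}
\item Return the list of the remaining vertex.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Given the weight matrix of a complete directed graph on $m$ vertices, such as a weighted majority graph, \cref{alg:main} returns exactly its Schulze winners in deterministic time $O(m^2)$. In particular, it finds a winner and determines whether that winner is unique.
\end{theorem}

\begin{proof}
For each $y\notin C$, a contraction replaces the edges from $C$ to $y$ by the heaviest of them. Thus, after step 2(c), every pointer again identifies a heaviest incoming edge, and every cycle found in step 2(a) is greedy. By \cref{lem:contract}, an iteration does not change the union of the lists $L(v)$ over the winners $v$ of the current graph. At the start this union is the set of winners of the input. At the end it is the returned list, because the vertex of a one-vertex graph is a winner. Since $T$ is never empty, neither is any list.

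For the time bound, store $z$ in the matrix row and column of one of the vertices that it replaces, and mark the other vertices of $C$ as deleted. Step 1 takes time $O(m^2)$. In each iteration, evaluating \eqref{eq:contract} takes time $O(m|C|)$. Following the pointers, joining the disjoint lists, and updating the pointers take time $O(m)$. The iteration reduces the number of vertices by $|C|-1\ge|C|/2$, so the lengths of all contracted cycles sum to at most $2(m-1)$. The total time is $O(m^2)$.
\end{proof}

\section{Barriers to improvement}

Two small examples, neither needed for \cref{thm:main}, mark limits to simplifying the contraction rule and to speeding up the algorithm.

\subsection{Contraction without the cap}

Arora, Eppstein and Huynh~\cite{AEH26} show that deleting losing candidates can change the winner, by destroying paths between the others. Merging candidates has the opposite danger of creating paths that are too strong. This is why the cap in \eqref{eq:contract} cannot be omitted.

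\begin{example}
Take four candidates with margins
\[
w(a,b)=6,\quad w(b,c)=5,\quad w(d,b)=4,\quad w(a,d)=3,\quad w(c,d)=2,\quad w(c,a)=1,
\]
and with the negated margins on the reversed edges. Candidate $a$ reaches every rival with strength at least $3$, and has no incoming edge heavier than $1$, so it is the only winner. The cycle $a\to b\to c\to a$ is greedy, with $\lambda=1$ and $T=\{a\}$. Its contraction has $w(z,d)=3$ and $w(d,z)=\min\{1,4\}=1$, correctly electing $z$ and hence $a$. Without the cap we would have $w(d,z)=4$, electing $d$.
\end{example}

\subsection{Subquadratic time}

For deterministic algorithms that list all winners from a matrix of margins, quadratic time is necessary.

\begin{example}
If all margins are zero, every candidate wins. Suppose that an algorithm, on this input, reads neither $w(x,y)$ nor $w(y,x)$ for some $x\ne y$. Changing these margins to $2$ and $-2$ leaves its output the same. But now $B(x,y)=2$ and $B(y,x)\le0$, so $y$ does not win. A correct algorithm must therefore read at least $\binom m2$ entries.
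\end{example}

\section{Conclusions}

One contraction rule suffices to find all Schulze winners of a given weighted majority graph in deterministic time $O(m^2)$. This removes the randomization, the logarithmic factor, and the dependence on the number of winners from the bounds of~\cite{AEH26}. It does not speed up the tabulation of margins from ballots, for which conditional lower bounds are known~\cite{SVX21}. Nor does it rank the losing candidates, and we leave open whether the entire Schulze order can be computed in near-quadratic time.

\end{document}
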